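\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\RGV}{R_{\mathrm{GV}}}

\begin{document}

\title{Exponential Improvement of the Quantum Gilbert--Varshamov Bound on an Interval of Distances for Every Prime Power $q\geq 16$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum \emph{Gilbert--Varshamov} (GV) bound is the basic existence result for $q$-ary quantum codes of length $n$. Yuan and Zhu recently improved it by factors of order $\sqrt n$ and $n$. The known algebraic geometry bound gives an exponential improvement only for $q>300$. The reason is the self-orthogonality constraint, which confines that bound to curves over $\F_q$, although the errors on one qudit form an alphabet of size $q^2$.

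We show that curves over $\F_{q^2}$ can be used once the symplectic form on each coordinate is twisted by the absolute Frobenius map. Let $q$ be a power of a prime $p$, and suppose that $0<\delta<\frac{q-2p-1}{(p+1)(q-1)}$. For infinitely many lengths we construct pure $q$-ary stabilizer codes of relative distance at least $\delta$ and rate at least
\[
1-2\delta-\frac{2}{q-1}.
\]
It follows that for every prime power $q\geq16$, and indeed every integer $q\geq16$ other than $24$, the quantum GV bound is exceeded by a factor $2^{\Omega(n)}$ on an interval of relative distances, for infinitely many $n$. These codes are stabilizer codes when $q$ is a non-prime prime power. For the other $q$ they are obtained by embedding smaller qudits. For every prime power $q$, the same form gives a quantum MDS code of length $q^2+1$ and distance $\frac{q^2-1}{p+1}+2$. This distance exceeds $q+1$ whenever $q$ is not prime.
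\end{abstract}

\section{Introduction}
How large can a code of given length and distance be? The standard lower bound is due to Gilbert~\cite{gilbert} and Varshamov~\cite{varshamov}: some $q$-ary code of length $n$ and distance $d$ has at least
\[
\frac{q^n}{\Vol_q(n,d-1)}\quad\text{codewords, where}\quad \Vol_q(n,r)=\sum_{i=0}^{r}\binom ni(q-1)^i .
\]
At a fixed relative distance, improvements of this bound come in two kinds. The first kind gains a polynomial factor. Examples are the results of Jiang and Vardy~\cite{jv} and Vu and Wu~\cite{vw} for nonlinear codes, and those of Gaborit and Z\'emor~\cite{gz} and Hao et al.~\cite{hao} for linear codes. The second kind gains an exponential factor and therefore changes the asymptotic rate. For a square prime power $q$, Tsfasman, Vl\u{a}du\c{t} and Zink (TVZ)~\cite{tvz} obtained codes of relative distance $\delta$ and rate $1-\delta-1/(\sqrt q-1)$. This is above the GV rate on an interval of $\delta$ when $q\geq49$.

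The quantum GV bound~\cite{crss,ak,fm,jx} states that, for a fixed prime power $q$, there are quantum codes of length $n$ and distance $d$ whose dimension is at least a constant times
\begin{equation}\label{eq:gv}
\frac{q^n}{\Vol^S_q(2n,d-1)},\qquad\text{where}\quad \Vol_q^S(2n,r)=\sum_{i=0}^r\binom ni(q^2-1)^i .
\end{equation}
Write $\log$ for the binary logarithm and $h$ for the binary entropy function. The rate corresponding to \eqref{eq:gv} is
\begin{equation}\label{eq:gvrate}
\RGV(q,\delta)=1-\delta\log_q(q^2-1)-\frac{h(\delta)}{\log q}.
\end{equation}
Yuan and Zhu~\cite{yz1} asked whether the classical improvements survive the self-orthogonality constraint that stabilizer codes must satisfy. They answered this for improvements of the first kind, gaining a factor of order $\sqrt n$ in~\cite{yz1} and of order $n$ in~\cite{yz2}.

For improvements of the second kind, the constraint has been much more expensive. Quantum codes from algebraic curves were studied in~\cite{alt,matsumoto,flx,niehage}. The resulting bound~\cite{flx} is
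\begin{equation}\label{eq:old}
R\geq 1-2\delta-\frac{2}{A(q)},
\end{equation}
where Ihara's constant satisfies $A(q)\leq\sqrt q-1$~\cite{dv}, with equality for squares. Since $\RGV(q,\delta)>1-2\delta-1/\log q$, the bound \eqref{eq:old} can exceed \eqref{eq:gvrate} only if $\sqrt q-1>2\log q$. This excludes every $q\leq300$, and the first square that works is $q=361$. The same threshold appears in recent work on entanglement-assisted codes~\cite{mo}.

One might hope for much more. A stabilizer code of rate $R$ is described by a classical code of rate $(1+R)/2$ over an alphabet of size $q^2$. The TVZ bound for that alphabet would give $R\geq1-2\delta-2/(q-1)$. However, the usual way to turn a code over $\F_{q^2}$ into a $q$-ary quantum code requires Hermitian self-orthogonality, $\sum_i x_i^qy_i=0$. For the code of a divisor $G$ on a curve of genus $g$, the residue theorem provides this only when $(q+1)\deg G\leq n+2g-2$. Curves over $\F_{q^2}$ have $n\leq(q-1+o(1))g$ rational points, so this forces $\deg G\leq(1+o(1))g$. A positive designed distance needs $\deg G>2g-2$. The Hermitian criterion therefore gives no asymptotic bound.

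\subsection{Our Results}
We show that Hermitian self-orthogonality can be replaced by a condition of much lower degree. Throughout, $p$ denotes the characteristic of $\F_q$.

\paragraph{A Different Self-Orthogonality Condition.}
The stabilizer formalism needs only a nondegenerate alternating form over the prime field on each coordinate. All such forms on $\F_{q^2}$ are equivalent under changes of basis, and these do not affect weights. We are thus free to choose the form that suits the classical code. We choose
\[
\omega(x,y)=\Tr_{\F_{q^2}/\F_p}\bigl(\lambda(x^py-xy^p)\bigr)
\]
for a suitable $\lambda$. This lowers the exponent in the orthogonality condition from $q$ to $p$.

\begin{thm}\label{thm:transfer}
Let $q$ be a power of a prime $p$. Let $\cC$ be an $[n,r]$ linear code over $\F_{q^2}$ whose Euclidean dual has distance at least $d$. Suppose that
\begin{equation}\label{eq:cond}
\sum_{i=1}^n x_i^p\,y_i=0\qquad\text{for all }\vec x,\vec y\in\cC .
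\end{equation}
Then there is a pure $[[n,n-2r,d]]_q$ stabilizer code.
\end{thm}

As a warm-up we apply this to Reed--Solomon codes.

\begin{thm}\label{thm:mds}
Let $q$ be a power of a prime $p$, and put $t=\frac{q^2-1}{p+1}$. There are quantum MDS codes with parameters
\[
[[q^2,\,q^2-2r,\,r+1]]_q\quad(1\leq r\leq t)\qquad\text{and}\qquad[[q^2+1,\,q^2-1-2t,\,t+2]]_q .
\]
\end{thm}

For prime $q$ these parameters are known~\cite{gbr,ball}. For every other prime power they reach distances beyond $q+1$. Ball~\cite{ball} proved that $q+1$ is the largest distance obtainable from a Hermitian self-orthogonal generalized Reed--Solomon code. In characteristic $2$ our distance is about $q^2/3$. The first examples are
\[
[[17,5,7]]_4,\qquad[[65,21,23]]_8,\qquad[[82,40,22]]_9,\qquad[[257,85,87]]_{16}.
\]

\paragraph{Improvement of the Quantum GV Bound.}
For codes on a curve, the residue theorem now leads to the inequality $(p+1)\deg G\leq n+2g-2$, which leaves room for a linear distance. We show that this inequality is asymptotically attained on a tower of Garcia and Stichtenoth. Define
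\[
\delta_q=\frac{q-2p-1}{(p+1)(q-1)} .
\]
We always have $\delta_q<1/3$, and $\delta_q\to1/3$ along powers of $2$.

\begin{thm}\label{thm:tvz}
Let $q$ be a prime power and $0<\delta<\delta_q$. For all sufficiently large $m$ and $n=(q-1)q^m$, there is a pure $[[n,k,\lceil\delta n\rceil]]_q$ stabilizer code with
\[
\frac kn\geq1-2\delta-\frac2{q-1}.
\]
\end{thm}

In this range of $\delta$, the TVZ bound for alphabet size $q^2$ therefore passes to quantum codes with no loss. Comparing it with \eqref{eq:gv} gives our main theorem.

\begin{thm}\label{thm:main}
Let $q\geq16$ be a prime power that is not prime. Then the interval $[\frac2{q-1},\delta_q)$ is nonempty, and for every $\delta$ in it,
\[
\Delta_q(\delta):=h(\delta)-\delta\log\frac{q^2}{q^2-1}-\frac{2\log q}{q-1}>0 .
\]
For such $\delta$, let $n=(q-1)q^m$ and $d=\lceil\delta n\rceil$. As $m\to\infty$, there are pure $q$-ary stabilizer codes of length $n$, distance at least $d$ and dimension
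\[
K\geq2^{(\Delta_q(\delta)-o(1))n}\cdot\frac{q^n}{\Vol_q^S(2n,d-1)} .
\]
\end{thm}

For example, the gain is at least $2^{0.26n}$ for $q=16$, $\delta=0.24$ and large $m$. The following table shows the three rates as $\delta\to\delta_q$.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$q$&$\delta_q$&Bound \eqref{eq:old}&GV rate \eqref{eq:gvrate}&Theorem~\ref{thm:tvz}\\\hline
$16$&$11/45$&negative&$0.311$&$0.378$\\
$25$&$7/72$&$0.306$&$0.707$&$0.722$\\
$64$&$59/189$&$0.090$&$0.226$&$0.344$\\
$256$&$251/765$&$0.210$&$0.230$&$0.336$
\end{tabular}
\end{center}

\paragraph{Other Local Dimensions.}
The gain is large enough to survive the embedding of each qudit into a somewhat larger one. In particular, this covers the primes omitted from Theorem~\ref{thm:main}.

\begin{thm}\label{thm:allq}
Let $q\geq16$ be an integer with $q\neq24$. There are a constant $c>0$ and a nonempty open interval $I\subseteq(0,1/3)$ with the following property. For every $\delta\in I$ and infinitely many $n$, there is a $q$-ary quantum code of length $n$, distance at least $d=\lceil\delta n\rceil$ and dimension
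\[
K\geq2^{cn}\cdot\frac{q^n}{\Vol_q^S(2n,d-1)} .
\]
\end{thm}

The embedded codes need not be pure or $q$-ary stabilizer codes. To our knowledge, no exponential improvement of \eqref{eq:gv} at a fixed relative distance was previously known for any $q\leq300$. We do not obtain one for $q<16$. For qubits, we improve the explicit algebraic geometry bound of~\cite{alt,matsumoto} in a range of distances (Corollary~\ref{cor:qubit}), but remain below the GV rate.

\paragraph{Related Techniques.}
The ingredients are classical. Alternating trace forms such as $\omega$ were studied by Delsarte and Goethals~\cite{dg}. For $p=2$, the form $\omega$ is the polarization of the Gold function $\Tr(\lambda x^3)$~\cite{gold}. Condition \eqref{eq:cond} is self-orthogonality for one of the Galois inner products of Fan and Zhang~\cite{fz}. With $q$ in place of $p$, Theorem~\ref{thm:transfer} becomes the Hermitian construction~\cite{ak,kkks}. Niehage~\cite{niehage} changed the symplectic form coordinatewise by scalar weights. Using a differential to obtain self-orthogonal codes is standard~\cite{stich,alt}, and the same device controls higher products in recent constructions of transversal non-Clifford gates~\cite{why,gg}. What is new here is that \eqref{eq:cond} suffices for local dimension $q$, together with the bounds that follow.

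\subsection{Organization}
Section~\ref{sec:prelim} collects the facts we use about stabilizer codes and function fields. Section~\ref{sec:initial} introduces the twisted form and proves Theorems~\ref{thm:transfer} and~\ref{thm:mds}. Section~\ref{sec:general} passes to curves of large genus and proves Theorems~\ref{thm:tvz} and~\ref{thm:main}. Section~\ref{sec:extend} treats other local dimensions. Two auxiliary proofs appear in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $q\geq2$ be an integer. An $((n,K,d))_q$ \emph{quantum code} is a $K$-dimensional subspace of $(\C^q)^{\otimes n}$ whose orthogonal projector $\Pi$ satisfies $\Pi E\Pi=c_E\Pi$, for some scalar $c_E$, whenever $E$ acts on fewer than $d$ of the tensor factors. Thus $d$ is a lower bound on the distance. The code is \emph{pure} if $c_E=0$ for all such $E$ of trace zero. Its rate is $(\log_qK)/n$. We write $[[n,k,d]]_q$ for a stabilizer code with $K=q^k$.

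Now let $q=p^s$ with $p$ prime. The \emph{trace-symplectic form} on $\F_q^{2n}$ is
\[
\langle(\vec a\mid\vec b),(\vec a'\mid\vec b')\rangle_S=\sum_{i=1}^n\Tr_{\F_q/\F_p}(a_ib_i'-b_ia_i').
\]
It is $\F_p$-bilinear, alternating and nondegenerate. We write $\cS^{\perp_S}$ for the dual of an $\F_p$-subspace $\cS$. The \emph{symplectic weight} of $(\vec a\mid\vec b)$ is the number of $i$ with $(a_i,b_i)\neq(0,0)$. It is essential for us that the next lemma asks only for linearity over $\F_p$.

\begin{lemma}[\cite{ak}; Theorem~13 of \cite{kkks}]\label{lem:stab}
Let $\cS\subseteq\F_q^{2n}$ be an $\F_p$-subspace with $\cS\subseteq\cS^{\perp_S}$. Suppose that every nonzero vector of $\cS^{\perp_S}$ has symplectic weight at least $d$. Then there is a pure $((n,q^n/|\cS|,d))_q$ stabilizer code.
\end{lemma}

\begin{lemma}[Quantum Singleton Bound, \cite{rains}]
An $[[n,k,d]]_q$ code with $k>0$ satisfies $k\leq n-2d+2$.
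\end{lemma}

A code attaining equality is called \emph{quantum MDS}. We also use the usual entropy estimate. For fixed $0<\delta<1-1/q^2$ and $d=\lceil\delta n\rceil$,
\begin{equation}\label{eq:entropy}
\frac{q^n}{\Vol_q^S(2n,d-1)}=q^{(\RGV(q,\delta)+o(1))n}.
\end{equation}

Next, let $F$ be a function field of genus $g$ with full constant field $\F_{q^2}$. We write $v_P$ for the normalized valuation at a place $P$, and call $P$ \emph{rational} if it has degree one. The divisors of a nonzero function $f$ and a nonzero differential $\eta$ are $(f)$ and $(\eta)$. For a divisor $G$, put $\cL(G)=\{f\neq0:(f)\geq-G\}\cup\{0\}$.

\begin{lemma}[Chapters~1, 3 and~4 of \cite{stich}]\label{lem:ff}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $\deg G<0$, then $\cL(G)=0$. If $\deg G\geq2g-1$, then $\dim\cL(G)=\deg G+1-g$.
\item Every nonzero differential $\eta$ has $\deg(\eta)=2g-2$. If all its poles are rational, then its residues at those poles sum to zero.
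\item If $w$ has a simple zero at a rational place, then $dw/w$ has a simple pole with residue $1$ there.
\item Suppose that $F/\F_{q^2}(x)$ is finite and separable. If $P$ is unramified in this extension and is not a pole of $x$, then $v_P(dx)=0$.
\end{enumerate}
\end{lemma}

Finally, consider the tower $F_m=\F_{q^2}(x_1,\ldots,x_m)$ defined by
\begin{equation}\label{eq:tower}
x_{i+1}^q+x_{i+1}=\frac{x_i^q}{x_i^{q-1}+1}\qquad(1\leq i<m).
\end{equation}
Let $\Omega=\{\beta\in\F_{q^2}:\beta^q+\beta=0\}$. This set has $q$ elements.

\begin{lemma}[Garcia and Stichtenoth, Section~3 of \cite{gs}]\label{lem:gs}
The field $F_m$ has full constant field $\F_{q^2}$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item $[F_m:\F_{q^2}(x_i)]=q^{m-1}$ for $1\leq i\leq m$.
\item The extension $F_m/\F_{q^2}(x_1)$ is separable, and it is unramified outside the places $x_1=\beta$ with $\beta\in\Omega\cup\{\infty\}$.
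\item Each place $x_1=\alpha$ with $\alpha\in\F_{q^2}\setminus\Omega$ splits completely in $F_m$.
\item The genus of $F_m$ is $(q^{\lceil m/2\rceil}-1)(q^{\lfloor m/2\rfloor}-1)$. In particular, it is at most $q^m$.
\end{enumerate}
\end{lemma}

\section{An Initial Improvement Using a Twisted Symplectic Form}\label{sec:initial}
In this section $q=p^s$, and $\Tr$ denotes the trace from $\F_{q^2}$ to $\F_p$. Since $p+1$ divides $q^2-1$, we can fix $\lambda\in\F_{q^2}^*$ that is not a $(p+1)$-th power. Any primitive element will do. Define
\[
\omega(x,y)=\Tr\bigl(\lambda(x^py-xy^p)\bigr),\qquad L(y)=\lambda y-\lambda^py^{p^2}.
\]
The form $\omega$ is $\F_p$-bilinear and alternating, and the map $L$ is $\F_p$-linear.

\begin{lemma}\label{lem:form}
The map $L$ is a bijection of $\F_{q^2}$, and $\omega(x,y)=\Tr(x^pL(y))$. In particular, $\omega$ is nondegenerate.
\end{lemma}

\begin{proof}
The trace is invariant under $p$-th powers, so $\Tr(\lambda xy^p)=\Tr(\lambda^px^py^{p^2})$. This gives the formula for $\omega$.

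Suppose that $L(y)=0$ with $y\neq0$. Dividing by $\lambda y$ gives $(\lambda y^{p+1})^{p-1}=1$, so $\lambda y^{p+1}\in\F_p^*$. The group $\F_p^*$ consists of the $e$-th powers in $\F_{q^2}^*$, where
\[
e=\frac{q^2-1}{p-1}=(p+1)(1+p^2+\cdots+p^{2s-2}).
\]
Hence $\lambda y^{p+1}$ is a $(p+1)$-th power, and so is $\lambda$. This contradicts the choice of $\lambda$, so $L$ is bijective. The last assertion follows because $x\mapsto x^p$ is bijective and the trace pairing is nondegenerate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The spaces $(\F_{q^2},\omega)$ and $(\F_q^2,\langle\cdot,\cdot\rangle_S)$ are nondegenerate alternating spaces of dimension $2s$ over $\F_p$. Each has a symplectic basis. Matching these bases gives an $\F_p$-linear bijection $\varphi:\F_{q^2}\to\F_q^2$ that preserves the forms. Apply $\varphi$ in every coordinate. The resulting bijection $\F_{q^2}^n\to\F_q^{2n}$ takes Hamming weight to symplectic weight and satisfies
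\[
\langle\varphi(\vec x),\varphi(\vec y)\rangle_S=\sum_{i=1}^n\omega(x_i,y_i).
\]
Put $\cS=\varphi(\cC)$. This is an $\F_p$-subspace of size $q^{2r}$.

For $\vec x,\vec y\in\cC$, condition \eqref{eq:cond} applies to both $(\vec x,\vec y)$ and $(\vec y,\vec x)$. Therefore
\[
\sum_i\omega(x_i,y_i)=\Tr\Bigl(\lambda\sum_ix_i^py_i-\lambda\sum_iy_i^px_i\Bigr)=0,
\]
and $\cS\subseteq\cS^{\perp_S}$.

Now let $\varphi(\vec y)\in\cS^{\perp_S}$ with $\vec y\neq\vec0$. For every $\vec x\in\cC$ and $c\in\F_{q^2}$ we have $c\vec x\in\cC$. Lemma~\ref{lem:form} gives
\[
\Tr\Bigl(c^p\sum_ix_i^pL(y_i)\Bigr)=0 .
\]
As $c^p$ ranges over the whole field, $\sum_ix_i^pL(y_i)=0$. Taking $p$-th roots, we see that the vector $(L(y_i)^{1/p})_{i}$ lies in the Euclidean dual of $\cC$. It has the same support as $\vec y$, because $L$ is a linear bijection. Hence $\vec y$ has weight at least $d$. Lemma~\ref{lem:stab} now gives a pure code of dimension $q^{n-2r}$.
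\end{proof}

We apply the construction first to the projective line.

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Recall that $\sum_{a\in\F_{q^2}}a^j$ equals $0$ for $0\leq j<q^2-1$ and equals $-1$ for $j=q^2-1$.

Let $1\leq r\leq t$. Let $\cC$ consist of the vectors $(f(a))_{a\in\F_{q^2}}$ with $\deg f<r$. If $f_1$ and $f_2$ are two such polynomials, then
\[
\deg(f_1^pf_2)\leq(p+1)(t-1)<q^2-1,
\]
so \eqref{eq:cond} holds. The code $\cC$ is MDS of dimension $r$, so its dual has distance $r+1$. Theorem~\ref{thm:transfer} gives the first family.

For the second code, take all $f$ of degree at most $t$, and append the coefficient $f(\infty)$ of $X^t$ as an extra coordinate. Now $f_1^pf_2$ has degree at most $q^2-1$, and its coefficient of $X^{q^2-1}$ is $f_1(\infty)^pf_2(\infty)$. Thus
\[
\sum_{a\in\F_{q^2}}f_1(a)^pf_2(a)+f_1(\infty)^pf_2(\infty)=0 .
\]
This extended Reed--Solomon code is MDS of length $q^2+1$ and dimension $t+1$. Its dual has distance $t+2$, and Theorem~\ref{thm:transfer} applies again.

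Since $t\leq(q^2-1)/3$, all these quantum codes have $k>0$. They meet the quantum Singleton bound.
\end{proof}

For the Reed--Solomon codes of length $q^2$, no other choice of forms does better, even if the form may vary with the coordinate. The proof is in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Let $t=\frac{q^2-1}{p+1}$. For each $a\in\F_{q^2}$, let $\omega_a$ be an alternating $\F_p$-bilinear form on $\F_{q^2}$. If $\sum_a\omega_a(f_1(a),f_2(a))=0$ for all $f_1,f_2\in\F_{q^2}[X]$ of degree at most $t$, then every $\omega_a$ is zero.
\end{prop}

\section{A General Improvement of the Quantum Gilbert--Varshamov Bound}\label{sec:general}
On a general curve, the residue theorem takes the place of the power sums used above.

\begin{lemma}\label{lem:curve}
Let $F$ be a function field of genus $g$ with full constant field $\F_{q^2}$. Let $D=P_1+\cdots+P_n$ be a sum of distinct rational places. Let $\eta$ be a differential with a simple pole of residue $1$ at each $P_i$. Suppose that $G$ is a divisor whose support avoids the $P_i$, and that
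\[
(p+1)G\leq(\eta)+D,\qquad 2g-1\leq\deg G<n .
\]
Put $d=\deg G-2g+2$. Then there is a pure $[[n,\,n-2d+2-2g,\,d]]_q$ stabilizer code.
\end{lemma}

\begin{proof}
Let $\cC=\{(f(P_1),\ldots,f(P_n)):f\in\cL(G)\}$. The evaluation map has kernel $\cL(G-D)=0$. Hence $\cC$ has dimension $r=\deg G+1-g=d+g-1$.

Let $T$ be a set of at most $d-1$ indices. The divisor $G-\sum_{i\in T}P_i$ has degree at least $2g-1$. By Lemma~\ref{lem:ff}(i), its Riemann--Roch space has codimension $|T|$ in $\cL(G)$. So $\cC$ projects onto $\F_{q^2}^T$, and no nonzero dual codeword is supported in $T$. The dual distance is therefore at least $d$.

For nonzero $f_1,f_2\in\cL(G)$ we have
\[
(f_1^pf_2\,\eta)\geq-(p+1)G+(\eta)\geq-D .
\]
Thus $f_1^pf_2\,\eta$ has no poles outside the $P_i$, and its residue at $P_i$ is $f_1(P_i)^pf_2(P_i)$. By Lemma~\ref{lem:ff}(ii) these residues sum to zero. This is condition \eqref{eq:cond}, and Theorem~\ref{thm:transfer} completes the proof.
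\end{proof}

The largest admissible $G$ is obtained by dividing $(\eta)+D$ by $p+1$ and rounding each coefficient down. The rounding loses little if this divisor is concentrated on places of small total degree. The next lemma provides this in the tower \eqref{eq:tower}. It follows from the ramification behavior studied in~\cite{gs}, and we give a direct proof in Appendix~\ref{app:few}.

\begin{lemma}\label{lem:few}
Let $\Sigma_m$ be the set of places of $F_m$ at which $x_1$ takes a value in $\Omega\cup\{\infty\}$. Then $\Sigma_m$ contains a rational place $P_\infty$, and
\[
\sum_{P\in\Sigma_m}\deg P\leq m(q+1)q^{(m-1)/2}.
\]
\end{lemma}

We can now prove a finite-length form of Theorem~\ref{thm:tvz}.

\begin{thm}\label{thm:finite}
Let $q$ be a prime power, $m\geq1$ and $n=(q-1)q^m$. For every integer $d$ with
\[
1\leq d\leq\delta_qn-m(q+1)q^{(m-1)/2},
\]
there is a pure $[[n,k,d]]_q$ stabilizer code with $k\geq n-2d+2-\frac{2n}{q-1}$.
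\end{thm}

\begin{proof}
We work in $F_m$, whose genus satisfies $g\leq q^m=n/(q-1)$. By Lemma~\ref{lem:gs}, the places at which $x_1$ takes a value in $\F_{q^2}\setminus\Omega$ are rational, and there are $(q^2-q)q^{m-1}=n$ of them. Call them $P_1,\ldots,P_n$, and let $D$ be their sum.

Put $w=x_1-x_1^{q^2}$ and
\[
\eta=\frac{dw}{w}=\frac{dx_1}{x_1-x_1^{q^2}} .
\]
Each $P_i$ is unramified over $\F_{q^2}(x_1)$, so $w$ has a simple zero there. By Lemma~\ref{lem:ff}(iii), $\eta$ has a simple pole of residue $1$ at $P_i$.

Consider a place that is neither one of the $P_i$ nor in $\Sigma_m$. At such a place, $x_1$ takes no value in $\F_{q^2}\cup\{\infty\}$, so $w$ is a unit. The place is also unramified over $\F_{q^2}(x_1)$, so $dx_1$ has valuation zero by Lemma~\ref{lem:ff}(iv). It follows that
\[
(\eta)+D=\sum_{P\in\Sigma_m}a_PP
\]
for some integers $a_P$. This divisor has degree $n+2g-2$.

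Define
\[
G_0=\sum_{P\in\Sigma_m}\Bigl\lfloor\frac{a_P}{p+1}\Bigr\rfloor P .
\]
Then $(p+1)G_0\leq(\eta)+D$. Using Lemma~\ref{lem:few} and $g\leq n/(q-1)$, we obtain
\begin{align*}
\deg G_0-2g+2&\geq\frac{n+2g-2}{p+1}-2g+2-\sum_{P\in\Sigma_m}\deg P\\
&\geq\frac{n-2p(g-1)}{p+1}-m(q+1)q^{(m-1)/2}\\
&\geq\delta_qn-m(q+1)q^{(m-1)/2}\;\geq\;d .
\end{align*}
We can therefore subtract a nonnegative multiple of $P_\infty$ from $G_0$ to obtain a divisor $G$ of degree $d+2g-2$. It is supported on $\Sigma_m$, and it satisfies $(p+1)G\leq(\eta)+D$ and $\deg G\geq2g-1$. Since $g\leq n$, we also have $\deg G\leq(n+2g-2)/3<n$. Lemma~\ref{lem:curve} gives a code with
\[
k=n-2d+2-2g\geq n-2d+2-\frac{2n}{q-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tvz}]
We have $m(q+1)q^{(m-1)/2}=o(n)$. Hence $d=\lceil\delta n\rceil$ is allowed in Theorem~\ref{thm:finite} for all large $m$. The bound on $k/n$ follows from $d-1<\delta n$.
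\end{proof}

It remains to compare this rate with the GV rate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $\delta_q>2/(q-1)$ is equivalent to $q>4p+3$. For $p\in\{2,3\}$ this follows from $q\geq16$. For $p\geq5$ it follows from $q\geq p^2$.

By \eqref{eq:gvrate},
\[
\Bigl(1-2\delta-\frac2{q-1}-\RGV(q,\delta)\Bigr)\log q=\Delta_q(\delta).
\]
Theorem~\ref{thm:tvz} and \eqref{eq:entropy} therefore give the asserted bound on $K$.

To prove positivity, note that on $(0,1/3]$ we have
\[
\Delta_q'(\delta)=\log\frac{1-\delta}{\delta}-\log\frac{q^2}{q^2-1}>0 .
\]
So it suffices to consider $\delta=2/(q-1)$. The inequality $-\ln(1-\delta)\geq\delta$ gives $h(\delta)\geq\delta\log(e^{1-\delta}/\delta)$. Consequently,
\[
\Delta_q\Bigl(\frac2{q-1}\Bigr)\geq\frac2{q-1}\log\left(\frac{e^{1-2/(q-1)}}{2}\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac1{q^2}\Bigr)\right).
\]
The argument of the logarithm increases with $q$, and it exceeds $1.1$ at $q=16$. This completes the proof.
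\end{proof}

\begin{rmk}
For $q\geq16$ and $0<\delta<1/3$ we have $\RGV(q,\delta)>1-\frac23-\frac14>0$. All our comparisons with the GV bound therefore take place at positive rate.
\end{rmk}

\section{Extending to Other Local Dimensions}\label{sec:extend}
When $q$ is prime, \eqref{eq:cond} is the Hermitian condition and $\delta_q$ is negative. We reach such $q$, and also integers that are not prime powers, by using only part of each qudit.

\begin{lemma}\label{lem:embed}
If an $((n,K,d))_{q_0}$ code exists and $q\geq q_0$, then an $((n,K,d))_q$ code exists.
\end{lemma}

\begin{proof}
Let $J:\C^{q_0}\to\C^q$ be an isometry, and take the image of the code under $V=J^{\otimes n}$. If $E$ acts on a set $T$ of tensor factors, then $V^\dagger EV$ also acts only on $T$, since $J^\dagger J$ is the identity. The defining conditions of the code are therefore preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allq}]
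For a prime power $q_0\leq q$, put
\[
\rho(q_0,\delta)=\Bigl(1-2\delta-\frac2{q_0-1}\Bigr)\log q_0,\qquad
\gamma(q,\delta)=\log q-\delta\log(q^2-1)-h(\delta).
\]
Let $0<\delta<\delta_{q_0}$ and $n=(q_0-1)q_0^m$ with $m$ large. Theorem~\ref{thm:tvz} and Lemma~\ref{lem:embed} give $((n,K,\lceil\delta n\rceil))_q$ codes with $K\geq2^{\rho(q_0,\delta)n}$. By \eqref{eq:entropy}, the quantity \eqref{eq:gv} equals $2^{(\gamma(q,\delta)+o(1))n}$.

It thus suffices to find $q_0$ with $\delta_{q_0}>0$ and
\begin{equation}\label{eq:goal}
\rho(q_0,\delta_{q_0})>\gamma(q,\delta_{q_0}).
\end{equation}
Continuity then gives $c>0$ and an interval $I$, with right endpoint $\delta_{q_0}$, on which $\rho-\gamma\geq2c$.

Suppose first that $q\geq32$. Choose $q_0=2^s$ with $q_0\leq q<2q_0$, and put $\delta=\delta_{q_0}$. Then $s\geq5$ and $9/31\leq\delta<1/3$. Hence
\begin{align*}
\rho(q_0,\delta)-\gamma(q,\delta)&=h(\delta)-(1-2\delta)\log\frac q{q_0}-\frac{2s}{2^s-1}-\delta\log\frac{q^2}{q^2-1}\\
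&\geq h\Bigl(\frac9{31}\Bigr)-\frac{13}{31}-\frac{10}{31}-0.001\;>\;0.12 .
\end{align*}

For the remaining $q$, note that $\gamma(q,\delta)$ increases with $q\geq2$ when $\delta\leq1/3$. So we need only check the largest $q$ in each row below.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Range of $q$&$q_0$&$\delta_{q_0}$&$\rho(q_0,\delta_{q_0})$&$\gamma(q,\delta_{q_0})$ at the largest $q$\\\hline
$16\leq q\leq23$&$16$&$11/45$&$>1.5111$&$<1.5104$\\
$25\leq q\leq26$&$25$&$7/72$&$>3.3538$&$<3.3266$\\
$27\leq q\leq31$&$27$&$5/26$&$>2.5603$&$<2.3428$
\end{tabular}
\end{center}
The closest case is $q=23$. There \eqref{eq:goal} is the integer inequality
\[
23^{45}\cdot34^{34}<2^{68}\cdot48^{11}\cdot45^{45},
\]
whose two sides have binary logarithms $376.53\ldots$ and $376.56\ldots$. This proves \eqref{eq:goal} in all cases.
\end{proof}

In the other direction, we can split each qudit into qubits.

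\begin{cor}\label{cor:qubit}
Let $s\geq3$ and $0<\delta<\frac{2^s-5}{3s(2^s-1)}$. For infinitely many lengths, the construction of Theorem~\ref{thm:finite} gives qubit stabilizer codes of relative distance at least $\delta$ and rate at least
\[
1-2s\delta-\frac2{2^s-1}.
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:tvz} with $q=2^s$ and relative distance $s\delta<\delta_q$. Expanding the two halves of $\F_q^{2n}$ in a pair of trace-dual bases identifies the trace-symplectic form with the symplectic form on $\F_2^{2sn}$. This does not decrease symplectic weights. An $[[n,k,d]]_q$ code from Lemma~\ref{lem:stab} thus gives an $[[sn,sk,d]]_2$ code.
\end{proof}

The explicit bound of Ashikhmin, Litsyn and Tsfasman~\cite{alt}, as improved by Matsumoto~\cite{matsumoto}, has $\frac{10}3s\delta$ in place of $2s\delta$.

\begin{rmk}
The following cases are not covered by our theorems. We obtain no exponential improvement for $q<16$ or for $q=24$. The rate in Theorem~\ref{thm:tvz} is proved only for $\delta<\delta_q$. For Reed--Solomon codes of length $q^2$, Proposition~\ref{prop:sharp} shows that the corresponding restriction cannot be removed by another choice of alternating forms. We do not know whether the rate $1-2\delta-2/(q-1)$ is achievable for all $\delta$, or for prime $q$.
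\end{rmk}

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Write $q=p^s$. Every $\F_p$-linear endomorphism of $\F_{q^2}$ is a linearized polynomial of degree less than $q^2$. Since the trace pairing is nondegenerate, there are $\lambda_{a,j}\in\F_{q^2}$ such that
\[
\omega_a(x,y)=\sum_{j=0}^{2s-1}\Tr\bigl(\lambda_{a,j}x^{p^j}y\bigr).
\]
Fix $f_1,f_2$ of degree at most $t$, and put $T_j=\sum_a\lambda_{a,j}f_1(a)^{p^j}f_2(a)$. Applying the hypothesis to $cf_1$ and $c'f_2$ gives $\Tr(c'\sum_jc^{p^j}T_j)=0$ for all $c,c'\in\F_{q^2}$. So the polynomial $\sum_jT_jX^{p^j}$ vanishes on $\F_{q^2}$. Its degree is less than $q^2$, and hence every $T_j$ is zero. Taking monomials, we get
\begin{equation}\label{eq:moments}
\sum_a\lambda_{a,j}\,a^{up^j+v}=0\qquad(0\leq u,v\leq t).
\end{equation}

Let $1\leq j\leq s$. Since $t+1\geq q\geq p^j$, the exponents $up^j+v$ include every integer from $0$ to $t(p^j+1)$. Moreover, $t(p^j+1)\geq q^2-1$. These monomials span all functions on $\F_{q^2}$, so $\lambda_{a,j}=0$ for every $a$.

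For $s<j<2s$, raise \eqref{eq:moments} to the power $p^{2s-j}$. This gives the same system with $2s-j$ in place of $j$, with $u$ and $v$ exchanged, and with coefficients $\lambda_{a,j}^{p^{2s-j}}$. Again $\lambda_{a,j}=0$.

We are left with $\omega_a(x,y)=\Tr(\lambda_{a,0}xy)$. As $\omega_a$ is alternating, $\Tr(\lambda_{a,0}x^2)=0$ for all $x$. Every element of a finite field is a sum of two squares, so $\lambda_{a,0}=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}
\begin{proof}
Fix $P\in\Sigma_m$ and write $v=v_P$. We have
\[
X^q+X=\prod_{\beta\in\Omega}(X-\beta),\qquad X^{q-1}+1=\prod_{\beta\in\Omega\setminus\{0\}}(X-\beta).
\]
Comparing valuations in \eqref{eq:tower} gives three rules for $i<m$ and $e>0$.
\begin{enumerate}[label=(\alph*)]
\item If $v(x_i)=-e$, the right side of \eqref{eq:tower} has valuation $-e$. Hence $v(x_{i+1})=-e/q$.
\item If $v(x_i-\beta)=e$ with $\beta\in\Omega\setminus\{0\}$, the right side has valuation $-e$. Hence $v(x_{i+1})=-e/q$.
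\item If $v(x_i)=e$, the right side has valuation $qe$. Hence $v(x_{i+1}-\beta)=qe$ for exactly one $\beta\in\Omega$.
\end{enumerate}

Let $i$ be the least index such that $x_i$ does not vanish at $P$, and put $i=m$ if there is no such index. The value $\beta$ of $x_i$ at $P$ lies in $\Omega\cup\{\infty\}$. For $i=1$ this is the definition of $\Sigma_m$, and for $i>1$ it follows from (c). Let $e_P$ be the ramification index of $P$ over $\F_{q^2}(x_i)$. Thus $e_P=v(x_i-\beta)$ if $\beta$ is finite, and $e_P=-v(x_i)$ otherwise.

Applying (c) to $x_1,\ldots,x_{i-1}$ shows that $q^{i-1}$ divides $e_P$. If $i<m$, then $\beta\neq0$, and rules (a) and (b) give $v(x_m)=-e_P/q^{m-i}$. So in all cases $q^{m-i}$ also divides $e_P$. Therefore
\[
e_P\geq\max\{q^{i-1},q^{m-i}\}\geq q^{(m-1)/2}.
\]

The places associated with a fixed pair $(i,\beta)$ lie above one rational place of $\F_{q^2}(x_i)$. By the fundamental equality for extensions of places and Lemma~\ref{lem:gs}(i), they satisfy
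\[
\sum_Pe_P\deg P\leq[F_m:\F_{q^2}(x_i)]=q^{m-1}.
\]
Their degrees thus sum to at most $q^{(m-1)/2}$. There are at most $m(q+1)$ pairs $(i,\beta)$, which proves the stated bound.

Finally, let $P_\infty$ be a pole of $x_1$. For this place $i=1$, so $q^{m-1}$ divides $e_{P_\infty}$. The last displayed inequality then forces $\deg P_\infty=1$.
\end{proof}

\end{document}
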